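# LEARNING THE HIDDEN NEIGHBOURS LOCALLY: ONLY DEGREES MATTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In local group testing, at most $k$ out of $n$ elements are hidden, and an element sees feedback only for the queries that contain it. Teaching the hidden set to every non-hidden element takes roughly $k^3$ non-adaptive queries, against roughly $k^2$ for a central observer. We ask how many queries are needed if each element must learn only which of its *neighbours* in a given graph are hidden. We answer this for every graph, within a factor $O(\log k)$, by a formula that involves only the degree sequence $d_1\ge d_2\ge\cdots$. For $k=n^{\Omega(1)}$ the bounds match, and the answer is
$$\Theta\Big(\min\Big\{k^3,\ \sum_{i\le k^2}\min\{d_i,k^2\}\Big\}\Big).$$
The lower bound holds for all decoders, and the constructions are efficient. We also show that no such law holds for triples. We give two Latin squares of the same order, one with local selectors of length $O(k^3)$ and the other requiring length $\Omega(k^4)$.

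Keywords: group testing, local selectors, contact graphs, degree sequence, cover-free families, key distribution patterns.

## 1 INTRODUCTION

Group Testing (GT), which goes back to Dorfman (1943), asks how few pooled queries identify an unknown set of at most $k$ elements out of $n$. We use the feedback that names a hidden element if it is the only one in the query, and is null otherwise. The standard non-adaptive solutions are strong selectors. For $n\ge k^2$, their optimal length lies between $\Omega(k^2\log_k n)$ and $O(k^2\log n)$, see D'yachkov & Rykov (1982) and Porat & Rothschild (2011).

The paper *Learning the Hidden Set Locally* (LHSL below), building on Jurdzinski et al. (2018), lets the elements do the decoding. Each non-hidden element must recover the hidden set from the queries it belongs to. For $n\ge k^2$, the corresponding *local selectors* have optimal length between $\Omega(k^3\log_k n)$ and $O(k^3\log n)$.

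In that model everybody learns about everybody. We ask which patterns of "who must learn about whom" cause the extra factor $k$. One might expect the answer to depend on cliques, expansion or shared neighbourhoods, since these seem to decide whether one query can serve many learners. We show that the degrees suffice. In particular, some trees are as expensive as the complete graph.

**Motivation for this work.**

*Neighbours vs. everybody.* A participant in pooled testing mainly needs to know which of their contacts are infected. A station in a network needs to know which of its partners are active. The hidden set is still arbitrary, and a stranger in a query spoils it just as a neighbour does.

*Every graph vs. the worst graph.* Real networks mix a few hubs with many vertices of small degree, so bounds in terms of the maximum degree can be far from the truth. Our bounds apply to each graph individually.

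**Paper overview.** Section 2 defines the problem and states the results. Section 3 gives the construction and the lower bound for graphs, and Section 4 treats triples. Section 5 contains extensions and Section 6 discusses earlier work. Two proofs and the open questions are in the Appendix.

## 2 MODEL, PROBLEM, CONTRIBUTION AND PRELIMINARIES

Let $V$ be a set of $n$ elements, and let $k\ge3$. An adversary chooses a hidden set $K\subseteq V$ with $|K|\le k$. The feedback for a query $Q\subseteq V$ is $x$ if $Q\cap K=\{x\}$, and null otherwise. For a fixed sequence of queries, the *view* of $y$ is the list of feedback values for the queries containing $y$.

The demands form a loopless digraph $D$ on $V$. A sequence *solves* $D$ if, for every arc $(y,x)$, any two hidden sets that avoid $y$ and give $y$ the same view agree on whether $x$ is hidden. Let $G=(V,E)$ be the underlying simple graph of $D$. We assume $E\ne\emptyset$.

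**Local selectors on graphs.** Let $\sigma\in\{0,1\}$. A sequence is a *$(G,k)$-LocS with slack $\sigma$* if, for every $e\in E$ and every $B\subseteq V\setminus e$ with $|B|\le k-1$, some query contains $e$ and at most $\sigma$ elements of $B$. The slack is $0$ unless stated otherwise, and $T(G,k)$ is the least length of a $(G,k)$-LocS. The $(n,k)$-LocS of LHSL is the case $G=K_n$.

**Lemma 1.** *Every $(G,k)$-LocS solves $D$. Every sequence that solves $D$ is a $(G,k)$-LocS with slack 1.*

*Proof.* Let $(y,x)$ be an arc. In a $(G,k)$-LocS, a non-hidden $y$ sees the name $x$ if and only if $x\in K$: take $B=K\setminus\{x\}$.

Conversely, suppose the sequence solves $D$, and let $B$ be as in the definition for $e=\{x,y\}$. Some query containing $y$ distinguishes the hidden sets $B$ and $B\cup\{x\}$. This query contains $x$. If it contained two elements of $B$, its feedback would be null in both cases. $\square$

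**The degree formula.** Order the vertices $v_1,\dots,v_n$ so that their degrees satisfy $d_1\ge\dots\ge d_n$, and put $d_i=0$ for $i>n$. Let $d_j^*$ be the number of vertices of degree at least $j$, and let
$$S_t(G)=\sum_{i\le t}\min\{d_i,t\}.$$
Put $L(x)=\log_k x$ for $x\ge k^2$, and $L(x)=0$ otherwise. Define
$$A=\min\{k^3,S_{k^2}(G)\},\qquad R=\sum_{i\le k}L(d_i),\qquad \Lambda=\max_{1\le j\le k} j\,L(d_j^*),$$
$$\Phi=A+k^2R+k^2\Lambda .$$
In the Ferrers diagram of the degrees, $A$ measures the $k^2\times k^2$ corner, $R$ the long rows, and $\Lambda$ the long columns. The definition of $A$ gives
$$k^2\,|\{i\le k: d_i\ge k^2\}|\le A,\qquad\text{and}\qquad k^2j\le A\ \text{ if } j\le k \text{ and } d^*_j\ge k^2. \tag{1}$$
Hence $A\le\Phi\le(1+2\log_k n)A$.

**Our technical contribution.** Let $\gamma=\min\{\log_2k,\lceil\log_kn\rceil^2\}$. Theorems 3.1 and 3.2, together with Lemma 1, give the following.

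**Main Theorem.** *For every $D$ and every $k\ge3$, both $T(G,k)$ and the least length of a sequence solving $D$ are $\Omega(\Phi)$ and $O(\gamma\Phi)$, with absolute constants. If $k\ge n^\theta$ for a fixed $\theta>0$, both are $\Theta(A)$.*

For $k\ge n^\theta$ this gives, for example:

| Graph | Optimal length, up to constants |
|---|---|
| any $\Delta$-regular graph | $\min\{n\Delta,\ k^2\Delta,\ k^3\}$ |
| $d_i=\Theta((n/i)^\alpha)$ for a fixed $\alpha\in(0,1)$, and $n\ge k^2$ | $k^2\min\{k,(n/k^2)^\alpha\}$ |
| a tree with $k$ vertices of degree $k^2$, or $k^2$ vertices of degree $k$ | $k^3$ |

The known bounds for selectors give $T(G,k)=O(\min\{|E|,k^3\log n\})$, and they give lower bounds through the cliques and stars in $G$. On a tree of maximum degree $k$ with $k^2$ vertices of that degree, they leave the whole range from $k$ to $k^3$. We do not remove the factor $\log k$ when $n$ is superpolynomial in $k$. For a star, this factor is the classical gap for strong selectors.

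Section 4 shows that degrees do not suffice for triples. Theorem 5.1 locates, up to a constant factor, the threshold below which $T(G,k)$ is exactly $|E|$.

**A note on edge colouring.** Vertices of degree below $k$ could be served by splitting their edges into matchings. This leads to $\sum_jL(d_j^*)$ in place of $\Lambda$, which can be larger by another factor of order $\log k$. Lemma 3 avoids this loss by letting the different degree scales share queries.

**Preliminaries and notation.** To *list* a set of edges is to use each of them as a query, which gives a selector for every $k$. Concatenating selectors for graphs on $V$ gives a selector for their union. The next lemma is the standard passage from codes to selectors, see Kautz & Singleton (1964) and D'yachkov et al. (2002). A proof is in Appendix A.1.

**Lemma 2.** *Let $N\ge2$ and $h=\lceil\log_kN\rceil$.*

*(a) If $H$ is a star or a matching with at most $N$ edges, then $T(H,k+1)=O(k^2h\min\{h,\log k\})$.*

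*(b) If $H$ has at most $N$ non-isolated vertices, then $T(H,k+1)=O(k^3h\min\{h^2,\log k\})$.*

## 3 LOCAL SELECTORS ON GRAPHS

The construction needs one more building block, proved in Appendix A.2.

**Lemma 3.** *Let $H$ have maximum degree $\Delta$, where $1\le\Delta\le\min\{k,\lambda\}$. Suppose that for each $1\le j\le\Delta$ at most $k^{\lambda/j}$ vertices have degree at least $j$. Then $T(H,k+1)=O(k^2\lambda\log k)$.*

The algorithm below splits $E$ into four parts and concatenates their selectors. Degrees refer to $G$.

1. Let $E_1$ consist of the edges meeting some $v_i$ with $i\le k$. Split it into stars centred at these vertices. Serve each star by listing or by Lemma 2(a), whichever is shorter.
2. Let $E_2$ consist of the remaining edges with an endpoint of degree at least $k$. Serve it by listing or by Lemma 2(b), whichever is shorter.
3. Let $E_3$ consist of the remaining edges meeting some $v_i$ with $i\le k^2$. List them.
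4. Let $E_4$ be the rest. If $\gamma=\log_2k$, apply Lemma 3 with $\lambda=\Lambda$. Otherwise split $E_4$ greedily into matchings and apply Lemma 2(a) to each.

**Theorem 3.1.** *The algorithm gives a $(G,k+1)$-LocS of length $O(\gamma\Phi)$, in expected time polynomial in $n$ and $k$. Length $O(\lceil\log_kn\rceil^2\Phi)$ can be achieved in deterministic polynomial time.*

*Proof.* Lemma 2 is always applied with $N\le n$, so the minima in its bounds are at most $\gamma$.

*Step 1.* The star at $v_i$ costs at most $d_i$ if $d_i<k^2$, and $O(\gamma k^2L(d_i))$ otherwise. The total is at most $A+O(\gamma k^2R)$.

*Step 2.* Let $x=\max\{d_k,d_k^*\}$. Every edge of $E_2$ meets some $v_i$ with $k<i\le d_k^*$, and this vertex has degree at most $d_k$.

If $x\ge k^2$, then $E_2$ has at most $2x^2\le x^3$ endpoints and costs $O(\gamma k^3L(x))$. This is $O(\gamma\Phi)$, since $kL(d_k)\le R$ and $kL(d_k^*)\le\Lambda$.

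If $x<k^2$, then $|E_2|\le S_{k^2}(G)\le k^4$. Listing costs at most $S_{k^2}(G)$ and Lemma 2(b) costs $O(k^3)$, so the shorter option costs $O(A)$.

*Step 3.* All remaining endpoints have degree below $k$. Thus $|E_3|\le\sum_{i\le k^2}\min\{d_i,k\}\le A$.

*Step 4.* Suppose $E_4$ is nonempty, and let $\Delta$ be its maximum degree. Then $\Delta<k$ and $\Delta\le d_{k^2}$. For $j\le\Delta$ we therefore have $d_j^*\ge k^2$, and so $j\log_kd_j^*\le\Lambda$. This gives $d_j^*\le k^{\Lambda/j}$ and $2\Delta\le\Lambda$. Hence Lemma 3 applies and costs $O(k^2\Lambda\log k)$. The alternative uses at most $2\Delta-1\le\Lambda$ matchings, each of cost $O(k^2\lceil\log_kn\rceil^2)$.

The running times follow from the proofs of Lemmas 2 and 3. For the deterministic version, use only Reed–Solomon codes in Lemma 2, and use matchings in Step 4. $\square$

We turn to the lower bound. Fix a $(G,k)$-LocS with slack $\sigma$ and length $m$. The *rank* $\rho(e)$ of an edge $e$ is the least $r\ge1$ such that some $r$ queries containing $e$ have at most $\sigma+2$ elements in common. The rank exists: otherwise the queries containing $e$ would share $\sigma+1\le k-1$ further elements, and these would form a violating set $B$.

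A *fan* is a set of ordered pairs $(y,x)$ with $xy\in E$. It must have at most $k$ distinct *centres* $y$, and at most $k$ pairs per centre. The next lemma says that few edges have small rank, while the total rank in a fan is limited by $m$.

**Lemma 4.** *Let $c_0=2^{12}$.*

*(a) For every integer $u\ge m/k^3$, at most $k^{5u}$ edges have rank at most $u$.*

*(b) Every fan $P$ satisfies $k\sum_{(y,x)\in P}(\rho(xy)-1)\le c_0m$.*

*Proof.* (a) An intersection with at most three elements contains at most three edges. So the number of edges in question is at most
$$3\sum_{r=1}^u\binom{k^3u}{r}\le3(\mathrm ek^3)^u\le k^{5u}.$$

(b) For $k<16$, use $|P|\le k^2$ and $\rho\le m$. Otherwise let $s=\lfloor k/4\rfloor\ge k/5$, and give the pair $(y,x)$ weight $\rho(xy)-1$. Keep the $s$ heaviest pairs at each centre, and then the $s$ heaviest centres (keep all if there are fewer). At least $1/25$ of the weight remains. Let $Y$ be the set of remaining centres, and $X_y$ the set of remaining partners of $y$.

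For a remaining pair $(y,x)$, put $e=\{x,y\}$ and $B=(Y\cup X_y)\setminus e$, so that $|B|\le2s-2$. *Charge* to this pair every query that contains $e$ and at most $\sigma$ elements of $B$.

At least $s(\rho(e)-1)$ queries are charged to the pair. Suppose not, and split the charged queries into at most $s$ nonempty groups of size less than $\rho(e)$. By the definition of rank, each group has $\sigma+1$ common elements outside $e$. Add these elements to $B$. The enlarged set has size at most $4s-2\le k-1$, and every query containing $e$ has more than $\sigma$ elements in it. This contradicts the selector property.

A query charged to $(y,x)$ contains at most three elements of $Y$ and at most two of $X_y$. So each query is charged to at most six pairs. Therefore
$$6m\ge\frac k5\cdot\frac1{25}\sum_{(y,x)\in P}(\rho(xy)-1).\qquad\square$$

**Theorem 3.2.** *Every $(G,k)$-LocS with slack 0 or 1 has length $m=\Omega(\Phi)$.*

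*Proof.* We bound the three terms of $\Phi$ in turn.

*The corner.* At most $3m$ edges have rank 1. Delete them to obtain a graph $H$. Then $S_{k^2}(G)\le S_{k^2}(H)+6m$. The $k$ vertices of highest degree in $H$ carry a fan of $S_k(H)$ pairs, all of rank at least 2. By Lemma 4(b),
$$kS_k(H)\le c_0m. \tag{2}$$
If $d_k(H)\ge k$, then $S_k(H)=k^2$ and $k^3\le c_0m$. Otherwise $S_k(H)\ge k\,d_k(H)$, and
$$S_{k^2}(H)\le kS_k(H)+k^2d_k(H)\le2kS_k(H)\le 2c_0m.$$
In both cases $A\le(2c_0+6)m$.

For the other terms, put $u(x)=\lfloor L(x)/7\rfloor$. Call $x$ *large* if $u(x)\ge m/k^3$. In that case $u(x)\ge1$, and
$$x\ge k^{7u(x)}\ge2k^{5u(x)}+k. \tag{3}$$

*The rows.* Let $i\le k$ and suppose $d_i$ is large. By Lemma 4(a) and (3), the vertex $v_i$ has $k$ edges of rank greater than $u(d_i)$. Taken over all such $i$, these edges give a fan. So these indices contribute at most $c_0m$ to $k^2\sum_{i\le k}u(d_i)$. The other indices contribute at most $k^2\cdot k\cdot m/k^3=m$. Accounting for the rounding by (1), we obtain
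$$k^2R\le7(c_0+1)m+7A.$$

*The columns.* Fix $j\le k$ with $d_j^*\ge k^2$, and let $u=u(d_j^*)$. If $d_j^*$ is not large, then $k^2ju\le m$. If it is large, the edges of rank at most $u$ touch at most $2k^{5u}$ vertices. By (3), there are $k$ untouched vertices of degree at least $j$. Taking $j$ edges at each of them gives a fan, so $k^2ju\le c_0m$. By (1),
$$k^2jL(d_j^*)\le7c_0m+7A.$$

Thus $A$, $k^2R$ and $k^2\Lambda$ are all $O(m)$. $\square$

## 4 LOCAL SELECTORS ON TRIPLES

The definition of $T(H,k)$ applies unchanged to a 3-uniform hypergraph $H$. It models selections that two prescribed elements must witness together.

For a group $\Gamma$ of order $N$, let $H_\Gamma$ have three disjoint copies of $\Gamma$ as its vertices, and the $N^2$ triples $(x,y,xy)$ as its edges. Each vertex lies in $N$ triples, and two vertices from different copies lie in exactly one. So all degrees of vertices and pairs depend only on $N$.

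Take a prime $p$ with $2k^6<p<4k^6$, and let $N=p(p^2-1)/2<k^{22}$. We compare $\mathbb Z_N$ with $\mathrm{PSL}_2(p)$, which also has order $N$. The number of vertices is polynomial in $k$, the regime where our bounds for graphs are tight. For $\mathbb Z_N$, use the following construction.

1. For $0\le x\le N$, let $P_x$ be the polynomial of degree at most 21 whose coefficients are the base-$k$ digits of $x$.
2. Let $\mathcal W$ be the set of polynomials $P_x+P_y-P_z$, over all triples $(x,y,z)$ of $H_{\mathbb Z_N}$.
3. Take a prime $q$ with $21k<q\le42k$. For each $W\in\mathcal W$ and $t,a,b\in\mathbb F_q$, form a query. It consists of the $x$ in the first copy with $P_x(t)=a$, the $y$ in the second with $P_y(t)=b$, and the $z$ in the third with $P_z(t)=a+b-W(t)$.

**Theorem 4.1.** *These queries form an $(H_{\mathbb Z_N},k)$-LocS of length $O(k^3)$.*

*Proof.* For a triple, $x+y=z+\varepsilon N$ with $\varepsilon\in\{0,1\}$. The integer polynomial $P_x+P_y-P_z-\varepsilon P_N$ vanishes at $k$, and its coefficients $w_i$ satisfy $|w_i|\le2(k-1)$. Write it as $(t-k)\sum_{i=0}^{20}c_it^i$ with integers $c_i$. Then $kc_i=c_{i-1}-w_i$, where $c_{-1}=0$, so $|c_i|\le2$ by induction. Hence $|\mathcal W|\le2\cdot5^{21}$, and there are $O(k^3)$ queries.

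Fix a triple and its polynomial $W$. For each $t$, the query with $a=P_x(t)$ and $b=P_y(t)$ contains the triple. Distinct digit polynomials stay distinct modulo $q$. So any other vertex lies in at most 21 of these $q$ queries, and $k-1$ vertices cannot meet them all. $\square$

**Theorem 4.2.** *Every $(H_{\mathrm{PSL}_2(p)},k)$-LocS has length $m=\Omega(k^4)$.*

*Proof.* We use the mixing inequality of Gowers (2008, Theorem 3.1 and the proof of Theorem 3.3). For $X,Y,Z\subseteq\mathrm{PSL}_2(p)$, the number of pairs $(x,y)\in X\times Y$ with $xy\in Z$ is at most
$$\frac{|X||Y||Z|}{N}+\sqrt{\frac{2N|X||Y||Z|}{p-1}}.$$
So a query of size $3\delta N$ contains at most $N^2(\delta^3+k^{-3})$ triples.

Let $s=\lfloor(k-1)/2\rfloor\ge k/4$, and let $B$ consist of $s$ independent uniformly random vertices. Let $\xi$ count the pairs $(e,Q)$ in which the query $Q$ contains the triple $e$ and misses $B$. A query of size $3\delta N$ misses $B$ with probability at most $\exp(-\delta s)$, and $\delta^3\exp(-\delta s)\le2/s^3\le128/k^3$. Therefore $\mathbb E\xi\le129mN^2/k^3$.

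We may assume $m\le N^2/2$, since $N^2/2\ge k^4$. Then at least $N^2/2$ triples are not themselves queries. Each such triple $e$ misses $B$ with probability at least $1-s/N\ge1/2$. When it does, more than $s$ queries contain $e$ and miss $B$. Otherwise we could add to $B$ one vertex outside $e$ from each of those queries, obtaining a violating set of size at most $2s\le k-1$.

Hence $\mathbb E\xi\ge sN^2/4\ge kN^2/16$, and $m\ge k^4/2064$. $\square$

## 5 EXTENSIONS

### 5.1 WHEN POOLING SAVES NOTHING

Let $\nu$ be the size of a largest matching in $G$, and put $\kappa=\max\{d_1,\ \nu,\ |E|/k\}$. Saving even one query over listing requires a large star, a large matching, or very many edges.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that $T(G,k)=|E|$ if $\kappa\le ck^2$, and $T(G,k)\le T(G,k+1)<|E|$ if $\kappa\ge Ck^2$.*

*Proof.* Let $c=1/(4c_0^2)$ and suppose $\kappa\le ck^2$. Since $\kappa\ge1$, we have $k\ge2c_0$.

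Given a $(G,k)$-LocS, delete every edge that is itself a query, together with those queries. What remains is an $(H,k)$-LocS of some length $m'$, and all its ranks (with $\sigma=0$) are at least 2. It suffices to prove $m'\ge|E(H)|$. As in (2), $m'\ge kS_k(H)/c_0$.

If $d_k(H)\ge k$, then $m'\ge k^3/c_0\ge|E|$. Otherwise, at most $(1+\kappa/k)S_k(H)$ edges meet the $k$ vertices of highest degree in $H$. The other edges are covered by the endpoints of a maximal matching among them. There are at most $2\kappa$ such endpoints, each of degree at most $d_k(H)\le S_k(H)/k$. Hence
$$|E(H)|\le(1+3ck)S_k(H)\le kS_k(H)/c_0\le m'.$$

Now let $C$ be a large integer and suppose $\kappa\ge Ck^2$. Then $G$ contains a star or a matching with $Ck^2$ edges, or it has at least $Ck^3$ edges. Lemma 2 serves such a star or matching with $O(k^2\log^2C)$ queries, and any $Ck^3$ edges with $O(k^3\log^3C)$ queries. For large $C$ this is shorter than listing them. List all other edges. $\square$

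### 5.2 BEEPING FEEDBACK

Suppose a query reports only whether it meets $K$. The proof of Lemma 1 then shows that a sequence solving $D$ is a $(G,k)$-LocS with slack 0. Conversely, a $(G,k+1)$-LocS solves $D$: a neighbour $x$ of a non-hidden $y$ is non-hidden exactly when some query containing both misses $K$. So the optimum lies between $T(G,k)$ and $T(G,k+1)$, and the Main Theorem and Theorem 5.1 apply to it.

### 5.3 LOCAL SELECTORS AS KEY DISTRIBUTION PATTERNS

Read a query as the set of users who hold a key, as in Mitchell & Piper (1988). Then $T(G,k)$ is the least number of keys such that, for every adjacent pair and every coalition of at most $k-1$ other users, the pair shares a key unknown to the coalition. The Main Theorem estimates this number for every communication graph.

## 6 RELATED WORK

Elements that see only their own tests were also studied by Gerbner & Vizer (2017a;b), following work of Tapolcai et al. on failure localization. On the complete graph, local selectors are the $(2,k-1)$-cover-free families. Lower bounds for these appear in Stinson et al. (2000) and Abdi & Bshouty (2016). On a star, local selectors are ordinary cover-free families, and Theorem 5.1 becomes the question of Erdős et al. (1985) on when individual testing is optimal. Hu & Zhang (2026) give a sharp result for that case.

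Two of our arguments build on earlier ones. The notion of rank adapts the "own subset" method of Erdős et al. (1985) and Füredi (1996). The new step is to add up ranks over fans in an arbitrary graph. The random set $B$ in Theorem 4.2 follows Alon & Asodi (2005) and Abdi & Bshouty (2016).

Graphs play a different role in De Bonis (2023) and Parida & Moura (2026), where a graph or hypergraph restricts the possible hidden sets. Key distribution patterns with prescribed privileged sets are treated by Stinson (1997) and Novak (2012), and a $(G,k)$-LocS is an instance of that notion. Paterson & Stinson (2014) optimize storage on a given graph for schemes based on one-way functions. We know of no earlier determination of the order of $T(G,k)$ for general graphs.

## A APPENDIX

We use three standard facts. Let $X$ be a binomial variable with mean $\mu$.

- **(F1)** If $\tau\ge8\mu$, then $\Pr[X\ge\tau]\le(\mathrm e/8)^\tau\le\exp(-\tau)$.
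- **(F2)** $\Pr[X\notin[\mu/2,2\mu]]\le2\exp(-\mu/8)$.
- **(F3)** Consider finitely many events determined by independent variables. Suppose that for each event, its probability and those of the events sharing a variable with it sum to at most $1/4$. Then all the events can be avoided. The algorithm of Moser & Tardos (2010) does so with at most one expected resampling per event.

Fact (F3) is the Lovász Local Lemma with each weight equal to twice the probability of the event.

### A.1 PROOF OF LEMMA 2

Take $N$ words of length $\ell$ over $q$ symbols, any two of which agree in fewer than $\ell/(2k)$ positions. We have two ways to obtain them.

- *Reed–Solomon.* Evaluate polynomials of degree less than $h$ on all of $\mathbb F_q$, for a prime $2kh<q\le4kh$. Here $\ell=q$.
- *Random.* Take uniform words with $q=16k$ and $\ell=\lceil4k\ln N\rceil$. By (F1), a pair fails with probability at most $N^{-2}$. So a trial succeeds with probability at least $1/2$, and success can be checked in polynomial time.

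(a) Assign distinct words to the edges. For each position and symbol, query the union of the edges whose words have that symbol there. An edge $e$ lies in the $\ell$ queries given by its own word. A vertex outside $e$ belongs to at most one edge, so it lies in fewer than $\ell/(2k)$ of these queries.

(b) Assign distinct words to the non-isolated vertices. For each position and each pair of symbols $a,b$, query the vertices having $a$ or $b$ there. An edge lies in the $\ell$ queries given by its two words. Any other vertex lies in fewer than $\ell/k$ of them.

In both cases, $k$ outside vertices cannot meet all $\ell$ queries. The lengths are $q\ell$ and $q^2\ell$ respectively, and the better of the two codes gives the stated bounds. $\square$

### A.2 PROOF OF LEMMA 3

*Separating the scales.* Let $t=\lfloor\log_2\Delta\rfloor$, and put $h_a=\lambda/2^a\ge1$ for $0\le a\le t$. Set $U_{t+1}=\emptyset$. For $a=t,\dots,0$, let $U_a$ consist of $U_{a+1}$, its neighbours, and all vertices of degree at least $2^a$.

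We claim that $|U_a|\le k^{2h_a}$. This holds for $a=t$ by assumption. For $a<t$ we have $h_a=2h_{a+1}\ge2$, and by induction
$$|U_a|\le k^{h_a}+(k+1)k^{h_a}\le k^{2h_a}.$$

The *level* of an edge is the largest $a$ for which it meets $U_a$. Levels have three properties.

- There are at most $k|U_a|\le k^{3h_a}$ edges of level at least $a$, with at most $k^{4h_a}$ endpoints.
- The endpoints of an edge of level $a$ have degree less than $2^{a+1}$.
- Both endpoints of an edge of level $a\ge1$ lie in $U_{a-1}$. So the levels of edges sharing a vertex differ by at most 1.

We build one selector for the even levels and another for the odd levels. Fix a parity and discard the other edges. All edges at a non-isolated vertex now have the same level, which we call the level of that vertex.

*A sufficient condition.* Put
$$M=\lceil2^{11}k^2\lambda\ln k\rceil,\qquad p_a=\frac{2^{-a}}{64k},\qquad \mu_a=Mp_a\ge32kh_a\ln k.$$
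We will assign a set $I_e\subseteq\{1,\dots,M\}$ to each edge. Vertex $z$ joins the queries indexed by $J_z=\bigcup_{e\ni z}I_e$. For every level $a$ and every edge $e$ of that level, we require:

(i) $\mu_a/2\le|I_e|\le2\mu_a$;

(ii) $|I_e\cap J_z|<\mu_a/(2k)$ for every $z\notin e$.

Under these conditions, $k$ vertices outside $e$ cannot cover $I_e$. So the $M$ queries form the required selector.

*Choosing the sets.* Process the levels from highest to lowest. At level $a$, assume that (i) and (ii) hold among the edges and vertices of higher levels. For each edge $e$ of level $a$, put each index into $I_e$ independently with probability $p_a$.

Consider an edge $e$ of level $b$ and a vertex $z\notin e$ of level $c$, where $\min\{b,c\}=a$. The variable $|I_e\cap J_z|$ is binomial, and its mean is at most $\mu_b/(16k)$:

- If $c=a$, each index lies in $J_z$ with probability at most $2^{a+1}p_a=1/(32k)$, independently of $I_e$. The set $I_e$ is either random with expected size $\mu_b$, or fixed with size at most $2\mu_b$.
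- If $c>a$, then $b=a$, and $J_z$ is fixed with $|J_z|\le2^{c+1}\cdot2\mu_c=M/(16k)$.

By (F1), condition (ii) fails for $(e,z)$ with probability at most $k^{-16h_b}$. By (F2), condition (i) fails for an edge of level $a$ with probability at most $2k^{-12h_a}$.

We use two kinds of bad events. The first kind are the individual failures of (i) or (ii) for an edge of level $a$, where in (ii) the vertex has level at least $a$. Their probabilities sum to at most
$$k^{3h_a}\big(2k^{-12h_a}+k^{4h_a}k^{-16h_a}\big)\le3k^{-9}.$$
The second kind has one event $Y_z$ for each vertex $z$ of level $a$. It says that (ii) fails for $z$ and some edge of a higher level. Its probability is at most
$$\sum_{a<b\le t}k^{3h_b}k^{-16h_b}\le k^{-12}.$$

Regard the sets $I_e$ of level $a$ as the independent variables. A bad event depends only on the edges at one vertex and at most one further edge. These edges have at most $k+3$ endpoints, so the event shares variables with at most $k+3$ of the events $Y_z$. Since $3k^{-9}+(k+3)k^{-12}<1/4$, fact (F3) gives, in expected polynomial time, a choice avoiding all bad events.

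This completes level $a$. The two parities together use at most $2M=O(k^2\lambda\log k)$ queries. $\square$

## B DISCUSSION AND FUTURE DIRECTIONS

Two questions remain open. First, do graphs with the same degree sequence have optimal lengths within a constant factor even when $n$ is superpolynomial in $k$? This might be provable without closing the classical $\log k$ gap. Second, since degrees do not suffice for triples, can $T(H,k)$ be approximated for 3-uniform hypergraphs within a polylogarithmic factor in polynomial time?
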